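# A Square-Root Limit on Improving Cluster Schedules in Distributed Zeroth-Order Optimization with Exact Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George, Chakrabortty and Sharma proposed a distributed zeroth-order method in which each agent evaluates a local cost having the same partial gradient as the global objective. Clusters of non-adjacent agents take turns, and the sample complexity grows with the number of clusters. We determine how far this dependence can be improved when evaluations are exact. For $L$-smooth objectives with initial gap $\Delta$, small $\epsilon$, and sufficiently large per-agent dimension $q$, reaching squared gradient norm $\epsilon$ takes $\Theta(\kappa qL\Delta/\epsilon)$ rounds, where $\kappa$ is a combinatorial invariant of the interaction graph. The upper bound needs no communication. The lower bound holds for centralized randomized algorithms, on a class that places no bound on the derivatives of a local cost in the neighbors' variables. We prove that $\sqrt{\chi_f/e}\le\kappa\le\chi_f$, where $\chi_f$ is the fractional number of clusters, and that both ends are attained up to constants. Some $N$-agent networks need $\Omega(N/\log^2N)$ clusters but have $\kappa=O(\sqrt N)$. On almost all undirected networks, clustering is within a factor $N^{o(1)}$ of $\kappa$.

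## I. Introduction

Zeroth-order optimization (ZOO) replaces gradients by function evaluations [2], which makes it a standard tool for model-free control. In a multi-agent system, one evaluation is an experiment on the whole network. The number of experiments therefore depends on how many agents can learn from the same one.

One approach perturbs all agents together and shares cost information over the network [3], [4]. Jing et al. [1] avoid this sharing. They give each agent a local cost whose gradient in the agent's own variable equals that of the global objective. A neighbor's perturbation corrupts this cost, so they divide the agents into clusters of non-adjacent agents and activate one cluster at a time. Their analysis identifies the number of clusters as the dominant factor in large networks, and leaves open whether this factor is necessary.

In this paper, we answer that question for exact evaluations. Our main contributions are as follows.

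(i). We introduce the *comparison number* $\kappa$ of a graph. For smooth non-convex objectives, small $\epsilon$ and sufficiently large $q$, the optimal number of rounds is $\Theta(\kappa qL\Delta/\epsilon)$ on every directed or undirected graph (Theorems 1 and 2). The implied constants are absolute, while the threshold on $q$ depends on the graph and on $L\Delta/\epsilon$.

(ii). We construct networks on which $\kappa$ has the order of the square root of the fractional number of clusters, and prove that no network does better (Theorems 3 and 4).

(iii). We show that such networks are rare: a uniformly random undirected graph has $\kappa\ge Ne^{-O(\sqrt{\log N})}$ with probability tending to one (Theorem 5).

These results relate to earlier work in the following ways.

(i). The guarantees in [1] are upper bounds for noisy feedback and locally smooth objectives. Our hard instances satisfy the assumptions of [1]. Our upper bound needs exact feedback and global smoothness, so its proper baseline is clustering with finite differences, which takes $O(sqL\Delta/\epsilon)$ rounds with $s$ clusters.

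(ii). Xia and Yuan [5] proved the single-agent lower bound $\Omega(qL\Delta/\epsilon)$ for exact values in high dimension; see also [6]. That bound does not involve a graph. We borrow the hidden chain of Carmon et al. [7], and the idea from [5] of exposing a new direction only near the current end of the chain. We need a version that withstands many additional noisy queries, and we prove it in full.

(iii). The local costs of [1] form a graphical potential game [8], [9]. Payoff queries for finite graphical games of bounded degree are studied in [10]. Coloring is also classical in sparse Jacobian estimation [11], where linear measurements can outperform it [12], [13]. In our setting, a neighbor's influence need not be approximately linear at any known scale.

(iv). Our schedules can be read as vector linear index codes in which each symbol is decoded from two transmissions. Decoding from one transmission corresponds to coloring [14], [15]. The minrank bounds for random graphs [16], [17] concern scalar codes, whereas Theorem 5 covers schedules of every length. The sampling step in Theorem 3 adapts an argument for directed local colorings [18].

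Section II states the problem. Section III gives the algorithm and the lower bound. Section IV compares $\kappa$ with the number of clusters. Section V concludes, and the Appendix contains the proofs.

**Notations.** We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or spectral, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. ZOO via Local Cost Evaluations

### A. Networks and Clusters

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed or undirected graph on $N$ agents, each with a self-loop. Put $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ and $\mathcal N_i^-=\mathcal N_i\setminus\{i\}$. Distinct agents $i,j$ are *adjacent* if $i\in\mathcal N_j$ or $j\in\mathcal N_i$. A *cluster* is a set of pairwise non-adjacent agents.

The least number of clusters covering $\mathcal V$ is the chromatic number $\chi$. Its fractional version $\chi_f$ is the least number such that some random cluster contains every agent with probability at least $1/\chi_f$. It is known that $\chi_f\le\chi\le(1+\log N)\chi_f$ [19]. If every cluster has at most $\alpha$ members, then $\chi_f\ge N/\alpha$.

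### B. Multi-Agent Optimization

Agent $i$ controls $x_i\in\mathbb R^q$, and $x=(x_1,\dots,x_N)$.

**Assumption 1.** The objective $f:\mathbb R^{qN}\to\mathbb R_{\ge0}$ is $L$-smooth, and $f(0)\le\Delta$.

**Assumption 2.** Each local cost $f_i\ge0$ depends only on $x_{\mathcal N_i}$, is differentiable in $x_i$, and satisfies $\nabla_{x_i}f_i=\nabla_{x_i}f$.

Assumption 2 is the noiseless case of [1, Assumption 2]. In one *round*, the network plays a point $x$ and observes $f_1(x),\dots,f_N(x)$. An algorithm knows $\mathcal G,q,L,\Delta,\epsilon$. It chooses each point, and its output $\hat x$, as a measurable function of a random seed and all earlier observations.

**Problem 1.** Find the least number $T^*$ of rounds in which some algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance satisfying Assumptions 1–2.

## III. Distributed ZOO with Comparison Schedules

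### A. Comparison Schedules

Clustering keeps an agent's neighbors at rest while that agent explores. It is enough that the neighbors repeat the same values in two rounds.

**Definition 1 (Schedule).** A schedule consists of a set $X$ of $m\ge1$ rounds and, for each agent $i$, a map $\sigma_i$ from $X$ to a set of symbols.

- The *context* of $i$ in round $a$ is $(\sigma_j(a))_{j\in\mathcal N_i^-}$.
- A *comparison* for $i$ is a pair of rounds in which $i$ has the same context and different symbols.
- The graph $\mathcal H_i$ has vertex set $\sigma_i(X)$ and joins the two symbols of each comparison.
- The *rank* $r_i$ is the number of edges in a maximal forest of $\mathcal H_i$.

**Definition 2 (Comparison Number).**
$$\kappa=\inf\frac{m}{\min_i r_i},$$
where the infimum is over schedules whose ranks are all positive.

Since $r_i\le m-1$, we have $\kappa\ge1$.

**Example 1.** Take a list of $n$ clusters that covers every agent at least $r$ times. In round $0$, everyone uses symbol $0$. In round $a\in[n]$, the members of the $a$-th cluster use symbol $a$ and the others use $0$. Then $\{0,a\}$ is a comparison for each member of that cluster. Thus $m=n+1$ and every rank is at least $r$.

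### B. Gradient Estimation via Comparisons

Fix a schedule with all ranks at least $r$, where $1\le r\le q$. Each agent selects a forest in $\mathcal H_i$ that contains all the vertices and exactly $r$ edges. It roots each tree and fixes one comparison for each edge.

Let $J\subseteq[q]$ have $r$ elements, and label the edges of each forest bijectively by $J$. Let $u_i(a)\in\mathbb R^q$ be the sum of the coordinate vectors indexed by the labels on the path from the root to $\sigma_i(a)$. Given $x$ and a radius $\mu>0$, the point played in round $a$ is
$$x_i^{(a)}=x_i+\mu u_i(a),\qquad i\in\mathcal V.\tag{1}$$
Suppose the edge of agent $i$ labeled $l$ has comparison $\{a,b\}$, with the child symbol in round $a$. The agent computes
$$g_{i,l}=\frac{f_i(x^{(a)})-f_i(x^{(b)})}{\mu}.\tag{2}$$
Using $\lceil q/r\rceil$ sets $J$ that cover $[q]$ gives a vector $g\in\mathbb R^{qN}$.

**Lemma 1.** Under Assumptions 1–2, $\|g-\nabla f(x)\|\le L\mu Nq$.

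> **Algorithm 1: Distributed Descent with a Comparison Schedule**
>
> **Input:** a schedule with its forests, radius $\mu$, iteration number $n$, and $x^0=0$.
>
> 1. For $k=0,\dots,n-1$, perform steps 2 and 3.
> 2. For each set $J$, play the $m$ rounds (1) around $x^k$. Each agent forms the estimates (2).
> 3. Each agent sets $x_i^{k+1}=x_i^k-g_i/L$.
>
> **Output:** $x^k$, where $k$ is drawn uniformly from $\{0,\dots,n-1\}$ in advance.

The schedule and the output index are distributed offline. Afterwards, each agent uses only its own cost values.

### C. Convergence Result and Lower Bound

Write $\Lambda=L\Delta/\epsilon$.

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 with $n=\lceil4\Lambda\rceil$ and $0<\mu\le\sqrt{\epsilon/2}/(LNq)$ uses $m\lceil q/r\rceil\lceil4\Lambda\rceil$ rounds and satisfies
$$\frac1n\sum_{k=0}^{n-1}\|\nabla f(x^k)\|^2\le\epsilon.$$

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be any graph, and suppose that
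$$\Lambda\ge C,\qquad q\ge C\Lambda\log(\kappa\Lambda).\tag{3}$$
For every algorithm using at most $c\kappa q\Lambda$ rounds, some instance satisfying Assumptions 1–2 gives
$$\mathbf P\big(\|\nabla f(\hat x)\|^2\ge2\epsilon\big)\ge0.9.$$
The instance can be chosen infinitely differentiable, with $f$ coercive and
$$f(x)=\sum_i\phi_i(x_i),\qquad f_i(x)=\phi_i(x_i)+d_i(x_{\mathcal N_i^-}),\qquad 0\le d_i\le C\sqrt\kappa\,\epsilon/L.$$

**Sample Complexity.** Let $q_0(\mathcal G)$ be the least $r\ge1$ for which some schedule has all ranks at least $r$ and $m\le2\kappa r$. For $q\ge q_0(\mathcal G)$, this schedule has $m\lceil q/r\rceil\le4\kappa q$. Hence, under (3) and $q\ge q_0(\mathcal G)$,
$$T^*=\Theta\!\left(\kappa\,q\,\frac{L\Delta}{\epsilon}\right).\tag{4}$$

**Source of the Difficulty.** The hard objective is separable, and the offsets $d_i$ vanish uniformly as $\epsilon\to0$. Without the offsets, $O(q\Lambda)$ rounds would suffice. These small terms force the factor $\kappa$ even when the agents share all observations.

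**Remark 1.** Like [1], Assumption 2 puts no bound on the derivatives of $f_i$ in the neighbors' variables, and the proof of Theorem 2 uses this freedom. The theorem does not cover subclasses in which such a bound is known. In particular, it is not a lower bound for the LQR costs of [1]. It remains valid when noisy instances are also allowed, but we claim tightness only for exact feedback.

## IV. Comparison Number versus Number of Clusters

### A. The Square-Root Limit

**Theorem 3.** Every graph satisfies
$$\sqrt{\chi_f/e}\le\kappa\le\chi_f.$$
If $\mathcal G$ is undirected, then $\kappa$ is also at least the clique number $\omega$.

Under (3), every algorithm therefore needs $\Omega(\sqrt{\chi_f}\,q\Lambda)$ rounds. On undirected graphs with $\chi=\omega$, including all perfect graphs, $\kappa=\chi$ and clustering is optimal up to a constant.

### B. Networks Attaining the Limit

A schedule with $m$ rounds contains $\binom m2$ pairs of rounds. The next example uses all of them.

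**Example 2.** A set $S\subseteq[m]$ *separates* a pair $P\subseteq[m]$ if $|S\cap P|=1$. The agents of the undirected graph $\mathcal G_m$ are all $(P,S)$ such that $S$ separates $P$. Agents $(P,S)$ and $(P',S')$ are adjacent if $S$ does not separate $P'$ and $S'$ does not separate $P$.

Let agent $(P,S)$ use symbol $1$ in the rounds of $S$ and symbol $0$ elsewhere. None of its neighbors separates $P$, so $P$ is a comparison for it. Thus all ranks equal one.

**Theorem 4.** Let $m\ge3$.

(i). The graph $\mathcal G_m$ has $\kappa\le m$ and $\chi_f\ge m(m-1)/34$.

(ii). It has an induced subgraph on $N=\binom m2$ agents with $\kappa\le m\le\sqrt{2N}+1$ and $\chi_f\ge cN/\log^2N$.

On both graphs, Algorithm 1 estimates a full gradient in $mq$ rounds for every $q\ge1$.

On the network in (ii), clustering saves only a polylogarithmic factor over activating the agents one by one. The comparison schedule saves a factor of order $\sqrt N$.

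### C. Typical Networks

**Theorem 5.** Let $\mathcal G$ be undirected, with each pair of distinct agents adjacent independently with probability $1/2$. With probability tending to one as $N\to\infty$,
$$\kappa\ge Ne^{-C\sqrt{\log N}}.$$
In particular, $\chi/\kappa\le e^{C\sqrt{\log N}}=N^{o(1)}$.

## V. Conclusion

For exact local costs, small $\epsilon$ and large per-agent dimension, the comparison number determines the network's effect on the round complexity. It can be as small as the square root of the fractional number of clusters, up to a constant, and no smaller. It remains open whether (4) holds with a graph-independent replacement for $q_0(\mathcal G)$, and whether the factor in Theorem 5 can be made logarithmic.

## VI. Appendix

### A. Analysis of Algorithm 1

*Proof of Lemma 1:* Let $\mathbf e_{i,l}$ be the coordinate vector of the $l$-th variable of agent $i$. In (2), the points $x^{(a)}$ and $x^{(b)}+\mu\mathbf e_{i,l}$ agree on $\mathcal N_i$. By Assumption 2 and the mean value theorem,
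$$g_{i,l}=\partial_{i,l}f(x^{(b)}+t\mathbf e_{i,l})\quad\text{for some }t\in[0,\mu].$$
This point differs from $x$ by at most $\mu$ in each coordinate. Each of the $Nq$ entries of $g$ thus has error at most $L\mu\sqrt{Nq}$. ∎

*Proof of Theorem 1:* Smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac1{2L}\|\nabla f(x^k)\|^2+\frac1{2L}\|g-\nabla f(x^k)\|^2.$$
Summing and using Lemma 1 bounds the average by $2L\Delta/n+\epsilon/2\le\epsilon$. ∎

### B. Analysis of the Lower Bound

We first record how ranks grow. When a round is appended to a schedule, exactly one of the following holds for agent $i$.

- **(R1)** Its context is new. Then $r_i$ is unchanged.
- **(R2)** Its context occurred before, and its symbol already lies in the component of $\mathcal H_i$ containing the symbols used with that context. Then $r_i$ is unchanged.
- **(R3)** Its context occurred before, and its symbol is new or lies in another component. Then $r_i$ increases by one.

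**Lemma 2.** There is a probability vector $w$ on $\mathcal V$ such that every schedule satisfies $\sum_iw_ir_i\le m/\kappa$.

*Proof:* Let $\mathcal R\subseteq[0,1]^N$ be the closed convex hull of the vectors $(r_i/m)_i$. Concatenating schedules with disjoint symbol sets adds their lengths and at least adds their ranks. Every rational convex combination of these vectors is therefore dominated coordinatewise by the vector of one schedule. Hence $\min_iy_i\le1/\kappa$ for all $y\in\mathcal R$. The minimax theorem gives
$$\min_w\max_{y\in\mathcal R}\langle w,y\rangle=\max_{y\in\mathcal R}\min_iy_i\le1/\kappa.\qquad∎$$

The next lemma constructs the objective of one agent. Given orthonormal $v_1,\dots,v_K\in\mathbb R^q$, write $z_j=\langle v_j,x\rangle$.

**Lemma 3.** There are absolute constants $\ell,M\ge1$, a radius $R\le C\sqrt K$, and $C^\infty$ functions $F_0,\dots,F_K=F$ with the following properties.

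(i). $F$ is coercive and $\ell$-smooth, with $F(0)=0$ and $F\ge-\ell K$.

(ii). $F_0(x)=\|x\|^2/2$. For $k\ge1$, the value $F_k(x)$ is determined by $x,v_1,\dots,v_{k-1}$ and $z_k$, and $|F_k-F_{k-1}|\le\ell$.

(iii). If $\|x\|\ge R$ or $z_K\le3$, then $\|\nabla F(x)\|\ge1$.

(iv). Let $k<K$ and $p_k=M\sum_{j\le k}v_j$. Then $F(x)=F_k(x)$ if $\|x\|\ge2R$. The same holds if $\|x-p_k\|>M/2$ and $|z_j|\le1$ for all $j>k$.

*Proof:* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\nu(z)=z\beta(z)$. For $M\ge12$, let $\psi$ be smooth with $\psi(0)=0$ and $0\le\psi'\le M$, where $\psi'=M$ on $[3,M]$ and $\psi'=0$ outside $[2,M+1]$. Then $0\le\psi\le M^2$, and
$$\big(z-\psi'(z)\big)^2\ge
\begin{cases}\nu(z)^2&\text{for all }z,\\ (z-M)^2&\text{for }z\ge3,\\ z^2-9&\text{for }z\le3.\end{cases}\tag{5}$$

For $1\le l\le k\le K$, define
$$D_{l,k}=\Big\|x-\sum_{j\le k}z_jv_j\Big\|^2+\sum_{j<l}(z_j-M)^2+z_l^2+\sum_{l<j\le k}\nu(z_j)^2,$$
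$$W_k=4\sum_{l\le k}z_l\,\beta(16D_{l,k}/M^2),\qquad U_k=\sum_{j\le k}\psi(z_j)+W_k,$$
$$F_k=\tfrac12\|x\|^2-\beta(\|x\|^2/R^2)\,U_k.$$

On the support of the $l$-th term of $W_k$ we have $D_{l,k}\le M^2/8$. There, $|z_l|<M/2$ and $z_j>M/2$ for all $j<l$. These supports are therefore disjoint.

We also have $\|\nabla D_{l,k}\|\le C\sqrt{D_{l,k}}$ and $\|\nabla^2D_{l,k}\|\le C$, with $C$ independent of $M$. It follows that
$$|W_k|\le2M,\qquad\|\nabla W_k\|\le C_1,\qquad\|\nabla^2W_k\|\le C_1,$$
with $C_1$ independent of $M$. Fix $M$ so that $(1+C_1)^2+9<M^2/16$.

Now $|U_k|\le CK$, $\|\nabla U_k\|\le C\sqrt K$ and $\|\nabla^2U_k\|\le C$. The cutoff $\beta(\|x\|^2/R^2)$ has gradient norm at most $C/R$ and Hessian norm at most $C/R^2$. For any $R\ge\sqrt K$, its product with $U_k$ thus has Hessian norm at most $C$ and gradient norm at most $C_2\sqrt K$, with $C_2$ absolute. Set $R=(C_2+1)\sqrt K$. Since $|U_k-U_{k-1}|\le M^2+4M$, statements (i) and (ii) hold for a large enough $\ell$. Statement (iii) holds for $\|x\|\ge R$.

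For the rest of (iii), suppose $\|x\|<R$, $z_K\le3$ and $\|\nabla F(x)\|<1$. Near $x$ we have $F=H-W_K$, where $H=\frac12\|x\|^2-\sum_j\psi(z_j)$. Let $l$ be the first index with $z_l\le3$. By (5),
$$D_{l,K}(x)\le\|\nabla H(x)\|^2+9\le(1+C_1)^2+9<M^2/16.$$
Hence $W_K=4z_l$ near $x$. This gives $\langle v_l,\nabla F(x)\rangle=z_l-\psi'(z_l)-4\le-1$, a contradiction.

In the first case of (iv), the cutoff vanishes. In the second, $\psi(z_j)=0$ and $\nu(z_j)=z_j$ for $j>k$, so $D_{l,K}=D_{l,k}$ for $l\le k$. Moreover, $D_{k+1,K}=\|x-p_k\|^2>M^2/8$, and $D_{l,K}\ge(M-1)^2$ for $l\ge k+2$. The terms of $W_K$ with $l>k$ therefore vanish, and $U_K(x)=U_k(x)$. ∎

Let $\varphi(t)=\cos^2(\pi t/2)\mathbf 1_{[-1,1]}(t)$, which is a probability density.

**Lemma 4.** For each $0<h\le1$ there is a density $\bar\varphi$, positive on $[-2,2]$, such that
$$\int_{-2}^2\frac{\varphi(t-s)^2}{\bar\varphi(t)}\,dt\le e^{100h^2}\quad\text{for all }|s|\le h.$$

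*Proof:* Put $u=\varphi+h^2\mathbf 1_{[-2,2]}$, $\bar\varphi=u/(1+4h^2)$ and $\varphi_s=\varphi(\cdot-s)$. Since $\sqrt\varphi$ is $(\pi/2)$-Lipschitz, on $[-2,2]$ we have
$$|\varphi_s-u|\le\pi h\sqrt\varphi+(\pi^2/4+1)h^2\le5h\sqrt u.$$
Thus $\int\varphi_s^2/u=2-\int u+\int(\varphi_s-u)^2/u\le1+96h^2$. Multiply by $1+4h^2$. ∎

**Lemma 5.** There is an absolute constant $C_3$ with the following property. Let $\theta\ge1$, $K\ge4$, $q\ge C_3K\log(\theta K)$ and $B=C_3\sqrt\theta$. Let $v_1,\dots,v_K$ be a uniformly random orthonormal frame. Consider an adaptive randomized algorithm that makes

- at most $qK/50$ *exact* queries, answered by $F(x)$, and
- at most $\theta qK/50$ *noisy* queries, answered by $F(x)+B\zeta$ with a fresh $\zeta\sim\varphi$.

Its output satisfies $\|\nabla F(\hat x)\|<1$ with probability at most $1/100$.

*Proof:* We may enforce the budgets on all transcripts. Divide the queries into stages, ending a stage as soon as it contains $\lfloor q/10\rfloor$ exact queries or $\lceil\theta q\rceil$ noisy queries. Treat the output as a final, unanswered query. At most $0.42K$ stages are completed, so every query belongs to a stage $k\le K-1$. There are at most $\theta qK$ queries in total.

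Consider the *auxiliary run* in which stage $k$ is answered using $F_k$, with the same seed and noises. Call a query $x$ of stage $k$ *bad* if either

1. $\|x\|<2R$ and $|z_j|>1$ for some $j>k$, or
2. $\|x-p_k\|\le M/2$.

If no query of the auxiliary run is bad, Lemma 3(iv) shows inductively that the two runs coincide. Lemma 3(iii) then gives $\|\nabla F(\hat x)\|\ge1$. It remains to bound the probability of a bad query in the auxiliary run.

*Case 1.* Fix $j$ and a query index. The queries of stages before $j$ are determined by the seed, the noises and $v_1,\dots,v_{j-1}$. Given these, $v_j$ is a uniform unit vector in a subspace of dimension $d\ge q/2$. The spherical cap bound $\mathbf P(|\langle v_j,x\rangle|>1)\le2e^{-d/(2\|x\|^2)}$ shows that this case has probability at most $2e^{-q/(16R^2)}$.

*Case 2.* Fix $k$ and a query index. Let $\mathcal B$ be the event that this query $x$ belongs to stage $k$ and satisfies $\|x-p_k\|\le M/2$. Condition on the seed, on $v_1,\dots,v_{k-1}$, and on the earlier stages. Then $v_k$ is a uniform unit vector in $E=\{v_1,\dots,v_{k-1}\}^\perp$, which has dimension $d\ge q/2$.

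Let $\mathbf P$ be the joint law of $v_k$ and the answers of stage $k$. Define $\mathbf Q$ in the same way, except that noisy answers are $F_{k-1}(x)+B\zeta'$ with independent $\zeta'\sim\bar\varphi$, where $h=\ell/B$. The ratio $d\mathbf P/d\mathbf Q$ is a product of at most $\lceil\theta q\rceil$ factors. By Lemmas 3(ii) and 4, each factor has conditional second moment at most $e^{100h^2}$ under $\mathbf Q$. Cauchy–Schwarz gives
$$\mathbf P(\mathcal B)\le e^{100\ell^2q/C_3^2}\sqrt{\mathbf Q(\mathcal B)}.\tag{6}$$

Under $\mathbf Q$, condition also on the noises $\zeta'$. By Lemma 3(ii), the run now depends on $v_k$ only through its inner products with the exact queries. Take the exact queries of this stage that precede $x$, followed by $u=(x-p_{k-1})/M$. Project them onto $E$ and orthonormalize them in order, skipping dependent vectors. Pad the list to $n=\lfloor q/8\rfloor$ orthonormal vectors $\xi_1,\dots,\xi_n$ in $E$. If the stage does not contain the specified query, omit $u$.

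Each $\xi_t$ is determined by the earlier inner products $\langle\xi_s,v_k\rangle$. Given those products, the remaining component of $v_k$ is rotationally invariant in the remaining subspace. Hence $(\langle\xi_t,v_k\rangle)_{t\le n}$ has the law of the first $n$ coordinates of a uniform unit vector in $\mathbb R^d$.

On $\mathcal B$ we have $\|u-v_k\|\le1/2$, so $\sum_t\langle\xi_t,v_k\rangle^2\ge3/4$. Let $Y,Y'$ be independent chi-square variables with $n$ and $d-n$ degrees of freedom. Since $n\le d/4$,
$$\mathbf Q(\mathcal B)\le\Pr(Y\ge3Y')\le\mathbb E\,e^{(Y-3Y')/4}=2^{n/2}(5/2)^{-(d-n)/2}\le2^{-q/8}.$$
For large $C_3$, (6) yields $\mathbf P(\mathcal B)\le2^{-q/32}$.

A union bound shows that a bad query has probability at most
$$\theta qK^2\big(2e^{-q/(16R^2)}+2^{-q/32}\big).$$
Since $R^2\le CK$, this is at most $1/100$ when $C_3$ is large. ∎

*Proof of Theorem 2:* Take $w$ from Lemma 2, and set
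$$K=\Big\lfloor\frac{\Lambda}{8\ell^2}\Big\rfloor,\qquad \tau_i^2=\frac{8\ell^2\epsilon w_i}{L^2},\qquad\eta_i=\frac{8\ell\epsilon w_i}{L},\qquad B=C_3\sqrt\kappa.$$
By (3), Lemma 5 applies with $\theta=\kappa$. It suffices to treat algorithms with $T\le\kappa qK/200$ rounds.

*Step 1: The objective.* For $w_i>0$, let $F^{(i)}$ be the function of Lemma 3 with an independent random frame, and put
$$\phi_i(x_i)=\eta_i\big[F^{(i)}(x_i/\tau_i)+\ell K\big].$$
For $w_i=0$, put $\phi_i=L\|x_i\|^2/2$. Each $\phi_i$ is nonnegative. The sum $f=\sum_i\phi_i$ is coercive and satisfies Assumption 1, and
$$\|\nabla f(x)\|^2\ge8\epsilon\sum_{i:w_i>0}w_i\|\nabla F^{(i)}(x_i/\tau_i)\|^2.\tag{7}$$

*Step 2: Idealized offsets.* View the played points as a schedule whose symbols are the vectors $x_i$. Whenever agent $i$ meets a new context, assign that context the offset $\eta_iB(1+\zeta)$ with a fresh $\zeta\sim\varphi$. Reuse this offset whenever the context recurs. The agent observes $\phi_i(x_i)$ plus the offset.

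Fix $i$ with $w_i>0$. We simulate the whole run using the oracles of Lemma 5 for $F^{(i)}$, sampling the other agents' data internally.

- In case (R1), one noisy query produces the observation of agent $i$ with the correct law.
- In case (R2), no query is needed. Each earlier comparison reveals the difference of $\phi_i$ along an edge of $\mathcal H_i$, and summing along a path determines the observation.
- In case (R3), let $x_i'$ be an earlier symbol used with the same context. The observation equals the earlier one plus $\phi_i(x_i)-\phi_i(x_i')$, so two exact queries suffice.

The simulation uses at most $T$ noisy queries and $2r_i$ exact queries, where $r_i$ is the final rank. Stop it and output $0$ if the exact budget would be exceeded. Call $i$ *lucky* if $r_i\le qK/100$ and $\|\nabla F^{(i)}(\hat x_i/\tau_i)\|<1$. By Lemma 5, each agent is lucky with probability at most $1/100$.

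By Markov's inequality, the lucky agents have total weight below $1/4$ with probability at least $0.96$. Lemma 2 gives $\sum_iw_ir_i\le qK/200$ in every run, so the agents with $r_i>qK/100$ have weight at most $1/2$. With probability at least $0.96$, the remaining agents thus have weight at least $1/4$. In that event, (7) gives $\|\nabla f(\hat x)\|^2\ge2\epsilon$.

*Step 3: Smooth offsets.* For $0<\delta<1$, partition each agent's context space into cubes of side $\delta$, using an independent uniform shift. Give each cube an independent value $\eta_iB(1+\zeta)$. Multiply this value by a smooth $[0,1]$-valued function that is supported in the interior of the cube and equals one on the concentric cube of side $\delta(1-\delta)$. Let $d_i$ be the sum over all cubes. If $\mathcal N_i^-$ is empty, let $d_i$ be a single such value.

Then $f_i=\phi_i+d_i$ is $C^\infty$ and satisfies Assumption 2, and $0\le d_i\le2\eta_iB\le C\sqrt\kappa\,\epsilon/L$.

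Couple this run with the idealized one by revealing cube values in order of first visit. The runs agree unless, in the idealized run, two distinct contexts of an agent share a cube or some context misses the inner cubes. The idealized run has finitely many contexts, does not depend on $\delta$, and is independent of the shifts. Both exceptions therefore have probability tending to zero as $\delta\to0$.

For small $\delta$, the event $\|\nabla f(\hat x)\|^2\ge2\epsilon$ has probability at least $0.95$ on average over the instance. Some fixed instance gives probability at least $0.9$. ∎

### C. Analysis of the Comparison Number

A *block* of agent $i$ is a nonempty level set of $\sigma_i$.

*Proof of Theorem 3:* The linear program defining $\chi_f$ has a rational optimum. Hence there are lists as in Example 1 with $n/r=\chi_f$ and $r$ arbitrarily large. This proves $\kappa\le\chi_f$.

For the square-root bound, take a schedule with $r=\min_ir_i\ge1$, and put $p=r/m<1$. Choose rooted forests as in Section III-B. Each edge of agent $i$ gives a triple $(a,b,S)$, where $\{a,b\}$ is its comparison, $a$ carries the child symbol, and $S$ is the block of that symbol. Thus $a\in S$ and $b\notin S$. The $r$ blocks obtained for one agent are disjoint.

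Choose a uniform round $a^*$. Independently, choose $Y\subseteq X$ by including each round with probability $p$. Select agent $i$ if one of its triples satisfies
$$a=a^*,\qquad b\in Y,\qquad(S\setminus\{a\})\cap Y=\varnothing.$$

The selected agents form a cluster. Indeed, suppose $i\in\mathcal N_j^-$ and both are selected, through $(a^*,b_i,S_i)$ and $(a^*,b_j,S_j)$. Since $\{a^*,b_j\}$ is a comparison for $j$, we have $\sigma_i(b_j)=\sigma_i(a^*)$. Then $b_j\in(S_i\setminus\{a^*\})\cap Y$, a contradiction.

The $r$ blocks of an agent have average size at most $1/p$. By convexity, the agent is selected with probability
$$\frac pm\sum_S(1-p)^{|S|-1}\ge p^2(1-p)^{1/p-1}\ge\frac{p^2}{e}.$$
Hence $\chi_f\le e(m/r)^2$, and taking the infimum gives $\chi_f\le e\kappa^2$.

Finally, let $1,\dots,\omega$ be a clique in an undirected graph. Let $n_t$ be the number of classes into which $(\sigma_1,\dots,\sigma_t)$ partitions $X$, with $n_0=1$. Every comparison for $t$ lies within one class of level $t-1$. A class on which $\sigma_t$ takes $v$ values contributes at most $v-1$ edges to a forest of $\mathcal H_t$. Thus $r_t\le n_t-n_{t-1}$. Summing gives $\omega\min_ir_i\le m-1$. ∎

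*Proof of Theorem 4:* The schedule of Example 2 has all ranks one, also on induced subgraphs. This proves the bounds on $\kappa$ and the last assertion. Below we use that any $n$ distinct pairs contain a forest with at least $\sqrt n$ edges. Indeed, a simple graph whose maximal forest has $\rho$ edges has at most $\binom{\rho+1}2\le\rho^2$ edges.

(i). Let $I$ be a cluster, and put $I_P=\{S:(P,S)\in I\}$. On the pairs with $I_P\ne\varnothing$, draw an arc from $P$ to $P'\ne P$ if every $S\in I_P$ separates $P'$. Any two such pairs are joined by at least one arc, since otherwise $I$ contains adjacent agents. Counting arcs among the $t$ pairs of smallest out-degree shows that the $t$-th smallest out-degree is at least $(t-1)/2$.

For the corresponding pair $P$, all sets in $I_P$ separate a common family of at least $t/2$ pairs, counting $P$ itself. Exactly $2^{m-\rho}$ sets separate every edge of a given forest with $\rho$ edges. Therefore
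$$|I|\le2^m\sum_{t\ge1}2^{-\sqrt{t/2}}\le\frac{4}{\log^22}\,2^m<8.5\cdot2^m.$$
The graph has $\binom m22^{m-1}$ agents, so $\chi_f\ge m(m-1)/34$.

(ii). For each pair $P$, keep one agent $(P,S_P)$, chosen uniformly and independently. Fix a forest of $\rho$ pairs. For ordered distinct $P,P'$ in this forest, the events that $S_P$ separates $P'$ are independent and have probability $1/2$. The corresponding agents thus form a cluster with probability $(3/4)^{\binom\rho2}$.

For $\rho=\lceil7\log N\rceil+2$, we have $N^\rho(3/4)^{\binom\rho2}<1$. For some choice of the sets, no cluster contains such a forest. Every cluster then has fewer than $\rho^2$ members. ∎

**Lemma 6.** Let $\lambda=\lceil100\log N\rceil$. With probability tending to one, the graph of Theorem 5 has the following properties.

(i). For every $U\subseteq\mathcal V$ with $|U|\ge4\lambda$, fewer than $\lambda$ agents $i$ satisfy $|U\cap\mathcal N_i^-|<|U|/4$.

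(ii). In every schedule with $m$ rounds, at most $2\lambda m$ agents have positive rank.

*Proof:* (i). Fix $U$ of size $u\ge4\lambda$ and a set $Y$ of $\lambda$ agents. There are at least $3\lambda u/4$ possible edges between $Y$ and $U\setminus Y$. By Hoeffding's inequality, fewer than $\lambda u/4$ are present with probability at most $e^{-\lambda u/24}$. There are at most $N^{2u}$ choices of $(U,Y)$, and $\sum_{u\ge4\lambda}N^{2u}e^{-\lambda u/24}\to0$.

(ii). We use the Nash-Williams–Tutte theorem [20], [21]: a multigraph has $k$ edge-disjoint spanning trees if every partition of its vertices into $t$ parts has at least $k(t-1)$ crossing edges.

Suppose (ii) fails. Choose one comparison for each agent of positive rank. This gives a loopless multigraph on the rounds, with edges labeled by distinct agents. Take a minimal set $W$ of at least two rounds that spans at least $2\lambda(|W|-1)$ edges. Each nonempty proper subset $W'$ spans at most $2\lambda(|W'|-1)$ edges. By the theorem, $W$ carries $2\lambda$ edge-disjoint spanning trees. Put $n=|W|-1$, so that $n+1\le N$.

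Let $i$ label an edge of the last $\lambda$ trees. The symbol $\sigma_i$ changes along that edge, but is constant along every edge labeled by a neighbor of $i$. Hence the edges of the first $\lambda$ trees that are labeled by neighbors of $i$ do not connect $W$.

We bound the probability of this for a fixed family of labeled trees. For one $i$, each edge of the first $\lambda$ trees is retained independently with probability $1/2$. Expose these trees in turn. If there are currently $v$ components, the next tree has $v-1$ edges forming a spanning tree on them. The expected value of $v-1$ is therefore at least halved by each tree. So $W$ remains disconnected with probability at most $n2^{-\lambda}$.

These events are independent for the $\lambda n$ agents of the last $\lambda$ trees. Up to renaming rounds, there are at most $(N(n+1)^2)^{2\lambda n}\le N^{6\lambda n}$ labeled families. The failure probability is thus at most $\sum_{n\ge1}(N^72^{-\lambda})^{\lambda n}$, which tends to zero. ∎

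*Proof of Theorem 5:* Assume the properties of Lemma 6. For real $k>0$, define
$$\Phi(k)=\sup\ \frac1m\sum_{i:\,r_i\ge m/k}r_i,$$
where the supremum is over all schedules. Since $r_i<m$, we have $\Phi(k)=0$ for $k\le1$. We claim that
$$\Phi(k)\le32\,\Phi(k/t)+128\,t\lambda\qquad\text{for all }t\ge1.\tag{8}$$
Take a schedule, let $I=\{i:r_i\ge m/k\}$, and write $\sum_{i\in I}r_i=2\rho m$. We must bound $2\rho$, and may assume $\rho\ge4\lambda$.

*Step 1: Making blocks small.* Make $\sigma_i$ constant for $i\notin I$. For $i\in I$, merge all blocks of size greater than $2k$ into one. There are at most $m/(2k)\le r_i/2$ such blocks, so this lowers $r_i$ by at most half. Merging the symbols of other agents destroys no comparison. The new schedule has total rank at least $\rho m$, and every agent has at most one block larger than $2k$.

Write $r_i(S)$ for the rank of this schedule restricted to a set $S$ of rounds. Restrict it to a minimal nonempty set $X$ with $\sum_ir_i(X)\ge\rho|X|$. Then $|X|\ge2$. By (R1)–(R3), deleting a round lowers each rank by at most one. Minimality therefore shows that, for every $a\in X$, the set
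$$V_a=\{j:r_j(X\setminus\{a\})<r_j(X)\}$$
has more than $\rho$ members.

*Step 2: Finding a block of large total rank.* Consider the triples $(i,S,a)$ in which $S$ is a block of $i$, $|S|\le2k$ and $a\in S$. Agent $i$ has at least $r_i(X)$ such blocks, so there are at least $\rho|X|$ triples. By Lemma 6(i), at most $\lambda|X|$ triples have $|V_a\cap\mathcal N_i^-|<\rho/4$. This is at most half of them. By averaging, some $(i,S)$ satisfies
$$\sum_{a\in S}|V_a\cap\mathcal N_i^-|\ge\rho|S|/8.\tag{9}$$

For $j\in\mathcal N_i^-$, choose a maximal forest of $\mathcal H_j$ and one comparison for each of its edges. If $j\in V_a$, then one of these comparisons contains $a$. Since $i\in\mathcal N_j^-$, any such comparison that meets $S$ lies inside $S$. Hence $r_j(S)\ge\frac12|\{a\in S:j\in V_a\}|$. With (9), this gives
$$\sum_jr_j(S)\ge\rho|S|/16.$$

*Step 3: The recursion.* Agents with $r_j(S)\ge2t$ satisfy $r_j(S)\ge|S|/(k/t)$, so they contribute at most $\Phi(k/t)|S|$ to this sum. By Lemma 6(ii), the others contribute at most $4t\lambda|S|$. This proves (8).

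Take $t=e^{\sqrt{\log N}}$. Starting from $k=2N$ and iterating (8) $O(\sqrt{\log N})$ times gives $\Phi(2N)\le e^{C\sqrt{\log N}}$. Since $\kappa\le N$, some schedule has $m/\min_ir_i\le2\kappa\le2N$. It shows that $N/(2\kappa)\le\Phi(2N)$, which completes the proof. ∎
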